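# The Limits of Orbit Counting for Learning from Positive Examples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shvaytser showed that the variable permutations of a Boolean concept are hard to learn from positive examples, without false positives, if negative examples occur but are rare among the vectors of some weight. His argument applies to an orbit of any group of permutations of the $n$ variables. We determine how much this extended criterion can miss. Under distributions that are invariant under the permutations defining the class, the sample complexity exceeds the orbit bound by a factor of at most $\exp((\frac12+o(1))\sqrt{n\ln n})$, for constant accuracy and confidence. The constant $\frac12$ is optimal, already for the uniform distribution. In the distribution-free model, we construct a concept whose orbit bound is polynomial and whose permutations require $\Omega(2^{n/2}/\sqrt n)$ examples. All our examples have polynomial-size circuits. Running time is not considered.

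**Keywords.** Positive examples, one-sided error, sample complexity, permutation groups, Landau's function

## 1. Introduction

A learner that sees only positive examples, and may never accept a negative one, has to reject a vector as long as some concept consistent with its sample rejects it. In this form of the model of [Valiant, 1984], even a small class may require very many examples.

Shvaytser gave a simple test for this difficulty in [Shvaytser, 1990]. Let PERM($f$) be the class obtained by permuting the variables of a concept $f$. If $f$ rejects $t>0$ of the $w$ vectors of some weight, then learning PERM($f$) takes on the order of $w/t$ examples or more. He noted that no general conclusion can be drawn when the test fails, although for several families of formulae its failure does imply learnability.

Some failures are easy to repair. Consider
$$f=x_1\wedge(x_2\vee\dots\vee x_{n/2}).$$
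For this concept $w/t$ never exceeds $n$. Now restrict attention to the permutations that fix $x_1$. The vectors of weight $n/2+1$ with $x_1=1$ form an exponentially large orbit of this group, and exactly one of them is negative. The same counting argument then gives an exponential lower bound.

This suggests applying the test to every orbit of every group of permutations. Write $\Lambda(f)$ for the largest ratio $w/t$ obtained in this way. We ask how far the true sample complexity can exceed $\Lambda(f)$, and prove the following for constant accuracy and confidence.

1. For every $f$ and every permutation-invariant distribution, $\Lambda(f)\exp((\frac12+o(1))\sqrt{n\ln n})$ positive examples suffice.
2. The constant $\frac12$ cannot be lowered, even for the uniform distribution and even if $\Lambda(f)$ is replaced by a fixed power of it. There is also a concept with $\Lambda(f)=O(n^2\ln n)$ that requires $\exp(\Omega(\sqrt{n/\ln n}))$ uniform positive examples.
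3. For arbitrary distributions the gap can be exponential: there is a concept with $\Lambda(f)\le 2n^6$ that requires $\Omega(2^{n/2}/\sqrt n)$ examples.

The largest order of a permutation of $n$ objects, known as Landau's function, is $\exp((1+o(1))\sqrt{n\ln n})$. Thus, up to the $o(1)$ in the exponent, the worst loss of orbit counting under invariant distributions is the square root of Landau's function.

Distribution-free learnability from positive examples was characterized in [Natarajan, 1987]. Sharp sample bounds, in terms of the Vapnik–Chervonenkis dimension of the intersection closure, appear in [Kivinen, 1995]. See [Hanneke et al., 2026] for a recent account and an extension to membership queries. For fixed distributions, the related problem of reliable learning was studied in [Kivinen, 1990], and it was tied to the disagreement coefficient of [Hanneke, 2007] in [El-Yaniv & Wiener, 2012]. These characterizations depend on how many concepts overlap one another. We know of no earlier result that bounds them from above, for general $f$, by counts of the negative examples of $f$ alone.

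Our upper bound rests on a covering lemma for sets of permutations. The diameter bound of [Babai & Seress, 1992] gives this lemma with the constant $1$ in place of $\frac12$. That constant is optimal for diameters, so a different argument is needed. Ours uses a structure theorem of [Breuillard & Tointon, 2016].

## 2. Preliminary definitions

Throughout, $L=\sqrt{n\ln n}$. The symmetric group $S_n$ acts on Boolean vectors by $(\pi v)(\pi\omega)=v(\omega)$, where $\omega$ ranges over the coordinates. An *orbit* is a set $Hv$, where $v$ is a vector and $H$ is any subgroup of $S_n$.

Let $f$ be a nonconstant concept, with positive examples $P$ and negative examples $N$. The concept $\pi f$ has positive examples $\pi P$. For $G\le S_n$ let $\mathrm{PERM}_G(f)=\{\pi f:\pi\in G\}$.

DEFINITION. The *orbit bound* $\Lambda(f)$ is the maximum of $|O|/|O\cap N|$ over all orbits $O$ that meet $N$.

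The *closure* of a sample in a class is the set of vectors accepted by every concept of the class that accepts the sample. As in [Shvaytser, 1990], a learner may never produce a false positive. Its output must therefore lie inside the closure, and the closure itself is an optimal output.

DEFINITION. Let $\mu$ be a distribution with $\mu(P)>0$, and let $D^+$ be $\mu$ conditioned on $P$. Then $m(f,G,\mu;\epsilon,\delta)$ is the least $m$ for which, with probability at least $1-\delta$, the closure in $\mathrm{PERM}_G(f)$ of $m$ independent examples from $D^+$ has $D^+$-measure at least $1-\epsilon$.

Taking $\epsilon=\delta=\frac12$, we define three quantities.

- UNIF($f$) is the value for $G=S_n$ and uniform $\mu$.
- SYM($f$) is the maximum over all $G\le S_n$ and all $G$-invariant $\mu$.
- FREE($f$) is the maximum over all $\mu$, with $G=S_n$.

Passing to a subclass enlarges closures, so $\mathrm{UNIF}(f)\le\mathrm{SYM}(f)\le\mathrm{FREE}(f)$.

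### 2.1. Shvaytser's argument on an orbit

For every $f$,
$$\mathrm{SYM}(f)\ge(\Lambda(f)-1)/2. \tag{1}$$
The proof is Shvaytser's. Let $O$ be an orbit of $H$ with $w$ vectors, of which $t$ are negative, where $0<t<w$. Let $\mu$ be uniform on $O$. Join $h\in H$ to $v\in O$ when $v\in hN$. Each $h$ has degree $t$, and each $v$ has degree $|H|t/w$.

A sample of size $m$ eliminates at most $m|H|t/w$ elements of $H$. A vector is in the closure only if all its neighbors are eliminated. By counting edges, the closure contains at most $mt$ vectors of $O$. Success therefore requires $mt\ge(w-t)/2$.

### 2.2. Known results on permutation groups

Call a subset $B$ of a group *symmetric* if $1\in B=B^{-1}$. Write $B^r$ for the set of products of $r$ elements of $B$. The *diameter* of $\langle B\rangle$ with respect to $B$ is the least $r$ with $B^r=\langle B\rangle$. A diameter bound that names no generating set holds for all generating sets. We use the prime number theorem and the following results.

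a. Every element of $S_n$ has order at most $e^{(1+o(1))L}$ [Landau, 1903]. Every subgroup of $S_n$ has diameter at most $e^{(1+o(1))L}$ [Babai & Seress, 1992].

b. A transitive group of degree at most $n$ has diameter at most $\exp(O(\ln^4n\,\ln\ln n))$ [Helfgott & Seress, 2014].

c. A direct product of $r$ nonabelian simple groups, each of diameter at most $D$, has diameter $O(r^3D^2)$ [Babai & Seress, 1992].

d. A primitive group of degree $m\ge2$ has composition length $O(\ln m)$ [Pyber, 1993, Theorem 2.10].

e. For all $\alpha,\beta>0$ there is $C$ with the following property. Let a finite group $G$ have diameter $\gamma\ge\max\{C,(|G|/|S|)^\alpha\}$ with respect to a symmetric set $S$. Then $G$ has a normal subgroup $H_1\subseteq S^{\lfloor\gamma^{1/2+\beta}\rfloor}$ such that $G/H_1$ has an abelian subgroup of index at most $C$ [Breuillard & Tointon, 2016, Theorem 4.1(2)]. The constant does not depend on $|S|$. See also [Tessera & Tointon, 2024, Proposition 1.20].

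## 3. The covering lemma

THE COVERING LEMMA: *Fix $\eta>0$, let $n$ be sufficiently large, and put $R=\lfloor e^{(1/2+\eta)L}\rfloor$. For every symmetric $B\subseteq S_n$ there is a subgroup $H\subseteq B^R$ such that $B$ meets at most $R$ right cosets of $H$.*

We first show that a small power of $B$ is large enough for (e) to apply. We then treat abelian groups.

### 3.1. Large balls in permutation groups

Let $c_p(K)$ be the number of composition factors of $K$ of prime order $p$.

LEMMA 1. *If $K$ is a permutation group of degree $m\le n$, then*
$$w(K):=\sum_{p>\sqrt n}(p-1)c_p(K)\le 2(m-1).$$

*Proof.* The function $w$ is additive over extensions. We use induction on $m$, the case $m=1$ being trivial.

If $K$ is intransitive, apply induction to its action on one orbit and to the kernel of that action. If $K$ has $k$ blocks of size $b$, with $1<b<m$, the kernel of its action on the blocks has a series of $k$ factors, each a permutation group of degree $b$. Hence $w(K)\le2(k-1)+2k(b-1)=2(m-1)$.

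If $K$ is primitive, a minimal normal subgroup $M$ is transitive, so $K/M$ is a quotient of a point stabilizer. When $w(M)=0$, induction gives $w(K)\le2(m-2)$. Otherwise $M$ is a regular elementary abelian $p$-group with $p>\sqrt n$. Then $m=p$, and $K/M$ is cyclic of order dividing $p-1$. Thus $w(K)\le2(p-1)$. ■

Call a group *semisimple* if it is a direct product, possibly empty, of nonabelian simple groups. Let $K'$ be the commutator subgroup of $K$. Let $K^\circ$ be the smallest normal subgroup of $K'$ with semisimple quotient.

LEMMA 2. *For $K\le S_n$, iterating $K\mapsto K^\circ$ reaches the trivial group in $O(\ln n)$ steps.*

*Proof.* Let $\mathrm{ht}(K)$ be the number of steps. The subgroup $K^\circ$ is characteristic, and it is proper when $K\ne1$. So $\mathrm{ht}(K)$ is at most the composition length.

Quotients and normal subgroups of semisimple groups are semisimple. Therefore the operation commutes with surjective homomorphisms, and $M\trianglelefteq K$ implies $M^\circ\trianglelefteq K^\circ$. It follows that
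$$\mathrm{ht}(M)\le\mathrm{ht}(K)\le\mathrm{ht}(M)+\mathrm{ht}(K/M).$$
It also follows that, if the points are partitioned into invariant sets, $\mathrm{ht}(K)$ is the largest height of an induced group. We may thus assume that $K$ is transitive, of degree $m>1$.

Choose a system of minimal blocks of size $b>1$, allowing $b=m$, and let $M$ be the kernel of the action on the blocks. On each block, $M$ induces a normal subgroup of a primitive group. By (d), $\mathrm{ht}(M)\le C\ln b$ for an absolute constant $C$. By induction $\mathrm{ht}(K/M)\le C\ln(m/b)$. Hence $\mathrm{ht}(K)\le C\ln m$. ■

LEMMA 3. *Fix $0<\eta<1$. For sufficiently large $n$, every symmetric $B\subseteq S_n$ satisfies*
$$|\langle B\rangle|\le e^{2L/\eta}\,|B^r|,\qquad r=\lfloor e^{2\eta L}\rfloor.$$

*Proof.* Put $G=K_0=\langle B\rangle$ and $K_{j+1}=K_j^\circ$. By Lemma 2, the series
$$K_0\ge K_0'\ge K_1\ge K_1'\ge\dots\ge1$$
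has $O(\ln n)$ terms. Below, *length* means word length in $B$.

A simple quotient $T$ of a subgroup of $S_n$ has a proper subgroup of index at most $n$. Indeed, map a chain of point stabilizers into $T$ and take the first proper image. So $T$ has a faithful transitive action of degree at most $n$. Each $K_j'/K_{j+1}$ has at most $\log_2n!\le n^2$ simple factors. By (b) and (c), its diameter is at most $D=\exp(O(\ln^5n))$.

Suppose $K_j$ has generators of length at most $a$. Conjugate their commutators by words of at most $i$ generators and inverses. The subgroups so generated increase with $i$. At the first repetition the subgroup is normal, and hence equals $K_j'$. This happens by $i=n^2$, so $K_j'$ has generators of length at most $(4+2n^2)a$. (This is Milnor's argument; compare [Eberhard et al., 2026, Section 3].) By Schreier's lemma, $K_{j+1}$ has generators that are at most $2D+1$ times longer.

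Consequently there is $Q=\exp(O(\ln^6n))$ such that every $K_j$ has generators of length at most $Q$, and every coset of $K_{j+1}$ in $K_j'$ has a representative of length at most $Q$.

Let $y=\eta L$, which exceeds $\sqrt n$ for large $n$, and let
$$E=\prod_{p\le y}p^{\lfloor\log_pn\rfloor}=e^{(\eta+o(1))L}.$$
Write $K_j/K_j'=U_j\times V_j$, where $|U_j|$ involves only primes at most $y$ and $|V_j|$ only larger primes. An element of prime power order in a section of $S_n$ has order at most $n$. So the exponent of $U_j$ divides $E$. The images of at most $n^2$ of our generators generate $U_j$. Hence $K_j$ has $|U_j|$ elements of length at most $n^2EQ$ in distinct cosets of $K_j'$.

Multiply one chosen representative from each factor of the series, in order. The products are distinct, and their lengths are $O(n^2EQ\ln n)\le r$. By Lemma 1,
$$\ln\frac{|G|}{|B^r|}\le\sum_{p>y}c_p(G)\ln p\le 2n\,\frac{\ln y}{y-1}=(1+o(1))\frac L\eta.\qquad■$$

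### 3.2. Abelian groups

LEMMA 4. *If $A$ is an abelian quotient of a subgroup of $S_n$ and is generated by $d$ elements, then, uniformly in $d$,*
$$\ln|A|\le(1+o(1))\sqrt d\,L+O(d\sqrt n).$$

*Proof.* Restrict the quotient map to a minimal subgroup $K$ that still maps onto $A$. The kernel lies in every maximal subgroup of $K$. So $K$ is abelian modulo its Frattini subgroup, and is therefore nilpotent.

For $p>\sqrt n$, the orbits of its Sylow subgroup $K_p$ have size $1$ or $p$. If $K_p$ moves $m_p$ points, then $K_p$ is elementary abelian of order at most $p^{m_p/p}$. For distinct $p,q>\sqrt n$, no point is moved by both $K_p$ and $K_q$, since two commuting elements would then give a cycle of length $pq>n$. So the prime factors of $|A|$ above $\sqrt n$, counted with multiplicity, sum to at most $n$.

Write $A$ as a product of $d$ cyclic groups. In each of them, every prime up to $\sqrt n$ contributes a factor of at most $n$ to the order, for a total of $e^{O(\sqrt n)}$. The rest of the order of the $j$th group is a product of distinct primes. Let $n_j$ be their sum, so that $\sum n_j\le n$.

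Either $n_j=0$ or $n_j>\sqrt n$. By Landau's bound, the logarithm of this product is at most $(1+o(1))\sqrt{n_j\ln n}$. The Cauchy–Schwarz inequality finishes the proof. ■

The next lemma combines Bogolyubov's Fourier argument with Auerbach's choice of a basis of maximal determinant. We use additive notation, so $rX$ is the set of sums of $r$ elements of $X$.

LEMMA 5. *Let $X$ be a symmetric generating set of a finite abelian group $A$. Put $\lambda=\lceil\log_2|A|\rceil+1$, and let $J\ge1$ be an integer. There are a subgroup $A_0\subseteq(64\lambda^4J)X$ and an integer $d\ge0$ such that $A/A_0$ is generated by $d$ elements and*
$$|A/A_0|\ge J^d\,|\bar X|,$$
*where $\bar X$ is the image of $X$ in $A/A_0$.*

*Proof.* Put $r=8\lambda^2J$. Let $\Gamma$ be the set of characters $\chi:A\to\mathbb R/\mathbb Z$ with $\|\chi(x)\|\le1/r$ for all $x\in X$, where $\|\cdot\|$ is the distance to zero. Let $A_0$ be their common kernel.

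*The subgroup is short.* Since $(5/4)^{4\lambda}>|A|$, there is $j\le4\lambda$ such that $Y=(jr)X$ satisfies $|Y+rX|\le\frac54|Y|$. For $z\in rX$, the sets $Y$ and $Y+z$ then differ in at most $|Y|/2$ elements. Let $u$ be the uniform distribution on $Y$. Its Fourier coefficients are real, and
$$|e^{2\pi i\chi(z)}-1|\cdot|\hat u(\chi)|\le\tfrac12\qquad(z\in rX).$$
If $|\hat u(\chi)|\ge\frac12$, this gives $\|\chi(z)\|\le\frac16$ on $rX$. Taking $z=x,2x,\dots,rx$ yields $\|\chi(x)\|\le1/(6r)$, so $\chi\in\Gamma$. For $a\in A_0$, Fourier inversion now gives
$$|A|\,u^{*2\lambda}(a)=\sum_\chi\hat u(\chi)^{2\lambda}e^{2\pi i\chi(a)}\ge1-|A|2^{-2\lambda}>0.$$
Hence $A_0\subseteq(2\lambda)Y\subseteq(64\lambda^4J)X$.

*The quotient is large.* Lift each $\chi\in\Gamma$ to a vector in $[-1/r,1/r]^X$. These rational vectors generate a lattice; let $d$ be its rank. Modulo $1$, each lattice vector is the restriction to $X$ of a unique character in $\langle\Gamma\rangle$.

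We have $d<\lambda$. Otherwise the subset sums of $\lambda$ independent lifts would be distinct vectors in $(-\frac12,\frac12)^X$, giving $2^\lambda>|A|$ characters. If $d=0$, then $A_0=A$ and we are done.

A lattice of rank $d$ that contains $d$ independent vectors of norm at most $1/r$ has a basis of vectors of norm at most $d/r$. Take such a basis $y_1,\dots,y_d$ for the maximum norm. The corresponding characters generate $\langle\Gamma\rangle$, so they embed $A/A_0$ in $(\mathbb R/\mathbb Z)^d$. In particular, $A/A_0$ is generated by $d$ elements.

The vectors $\psi(x)=(y_1(x),\dots,y_d(x))$, for $x\in X$, span $\mathbb R^d$. Choose $x_1,\dots,x_d\in X$ to maximize $|\det(\psi(x_1),\dots,\psi(x_d))|$. By Cramer's rule, every $\psi(x)$ has coordinates in $[-1,1]$ in this basis. Consider the points
$$\psi(x)+3\sum_{i=1}^dk_i\psi(x_i),\qquad k_i\in\{0,\dots,J-1\},$$
where $x\in X$ runs over representatives of $\bar X$. They are distinct. Their norms are at most $3d^2J/r<\frac12$, so they remain distinct modulo $1$. All of them lie in the image of $A/A_0$. ■

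### 3.3. Proof of the covering lemma

It suffices to prove the lemma for $\eta<\frac16$, with $4\eta$ in place of $\eta$ in the definition of $R$. Put $G=\langle B\rangle$ and $S=B^r$, with $r$ as in Lemma 3. Let $\gamma$ be the diameter of $G$ with respect to $S$. If $\gamma\le e^{\eta L}$, take $H=G$.

Otherwise Lemma 3 gives $\gamma\ge(|G|/|S|)^{\eta^2/2}$. Apply (e) with $\alpha=\eta^2/2$ and $\beta=\eta$. We obtain $H_1\le G_0\le G$, where $H_1$ is normal, $G_0/H_1$ is abelian, and $[G:G_0]\le C(\eta)$. By (a), every element of $H_1$ has length at most
$$r\gamma^{1/2+\eta}\le e^{(1/2+3\eta+o(1))L}.$$

Let $X$ be the image of $B^2\cap G_0$ in $G_0/H_1$, and let $A=\langle X\rangle$. Apply Lemma 5 with $J=\lceil e^{(1/2+\eta)L}\rceil$, and let $H$ be the preimage of $A_0$. Since $\lambda\le n^2$,
$$H\subseteq B^{128\lambda^4J}H_1\subseteq B^R.$$
By Lemmas 4 and 5,
$$\begin{aligned}\ln|\bar X|&\le(1+o(1))\sqrt d\,L+O(d\sqrt n)-d(\tfrac12+\eta)L\\&\le\Big((1+o(1))\sqrt d-\frac d2\Big)L\\&\le(\tfrac12+o(1))L.\end{aligned}$$
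The last step uses $a\sqrt d-d/2\le a^2/2$.

For $b\in B$ we have $B\cap G_0b\subseteq(B^2\cap G_0)b$. Thus $B$ meets at most $C(\eta)|\bar X|\le R$ right cosets of $H$. ■

## 4. A converse for invariant distributions

THEOREM 1. *Fix $\eta>0$ and let $n$ be sufficiently large. For every nonconstant $f$, every $G\le S_n$, every $G$-invariant $\mu$ with $\mu(P)>0$, and all $0<\epsilon,\delta<1$,*
$$m(f,G,\mu;\epsilon,\delta)\le\Lambda(f)\,e^{(1/2+\eta)L}\,\frac{1+\ln(1/\delta)}{\epsilon}.$$

*Proof.* Write $\Lambda=\Lambda(f)$ and $\nu=\mu/\mu(P)$. For $\pi\in G$ let
$$\ell(\pi)=\nu(\pi N\setminus N).$$
This is the probability that one example eliminates $\pi f$. The invariance of $\nu$ gives $\ell(\pi^{-1})=\ell(\pi)$ and $\ell(\pi\pi')\le\ell(\pi)+\ell(\pi')$.

Take $R$ from the covering lemma with parameter $\eta/2$, and put
$$\tau=\frac{\epsilon}{2\Lambda R},\qquad B=\{\pi\in G:\ell(\pi)\le\tau\}.$$
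The set $B$ is symmetric. Draw $\lceil(n\ln n+\ln(1/\delta))/\tau\rceil$ examples, which is within the stated bound. By the union bound, as in [Blumer et al., 1987], all $\pi\in G\setminus B$ are eliminated with probability at least $1-\delta$. Every vector outside the closure then lies in $BN$. It remains to show that $\nu(BN\setminus N)\le\epsilon$.

The covering lemma gives a subgroup $H\subseteq B^R$ and at most $R$ elements $b_i\in B$ with $B\subseteq\bigcup_iHb_i$. If $v\in HN$ and $h$ is uniform in $H$, then
$$\Pr[v\in hN]=|Hv\cap N|/|Hv|\ge1/\Lambda.$$
Summing over $v\in HN\setminus N$ gives
$$\nu(HN\setminus N)\le\Lambda\,\mathbb E_h\,\ell(h)\le\Lambda R\tau. \tag{2}$$

The set $Hb_iN\setminus HN$ is a union of $H$-orbits $O$ that meet $b_iN$ and miss $N$. For each of them, $b_i^{-1}O$ is an orbit of $b_i^{-1}Hb_i$ that meets $N$. Since $\nu$ is constant on $O$, we get $\nu(O)\le\Lambda\,\nu(O\cap b_iN)$. Hence
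$$\nu(Hb_iN\setminus HN)\le\Lambda\,\ell(b_i)\le\Lambda\tau. \tag{3}$$
Adding (2) and the at most $R$ inequalities (3) gives $\nu(BN\setminus N)\le2\Lambda R\tau=\epsilon$. ■

## 5. Nonlearnable classes that escape the criterion

### 5.1. The uniform distribution

THEOREM 2. *For all sufficiently large $n$ there are concepts $f$ and $f'$ on $n$ variables, with polynomial-size circuits, such that*

1. $\Lambda(f)\le\exp(O(L\ln\ln n/\ln n))$ *and* $\mathrm{UNIF}(f)\ge e^{(1/2-o(1))L}$;
2. $\Lambda(f')=O(n^2\ln n)$ *and* $\mathrm{UNIF}(f')\ge\exp(\Omega(\sqrt{n/\ln n}))$.

The positive examples will form a long arc, with evenly spaced holes, in an orbit of a single permutation. Most of the work goes into showing that no large orbit of any group lies almost entirely in this arc.

Take consecutive primes above $\sqrt n$ for as long as their sum is at most $n$. Let $k$ be their number and $g$ their product. By the prime number theorem,
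$$k=O(L/\ln n),\qquad \ln g=(1+o(1))L.$$
In this subsection $p$ always denotes one of these primes. Assign to $p$ a *block* of coordinates $(p,u)$, $u\in\mathbb Z_p$, the blocks being disjoint.

Let $x$ be a vector that is zero outside the blocks. For an integer $i$, define $x^{(i)}$ by $x^{(i)}(p,u)=x(p,u+i)$, again with zeros outside the blocks. The permutation $\sigma$ that rotates every block by one step satisfies $\sigma x^{(i)}=x^{(i+1)}$. Put
$$t=\lceil3\log_2n\rceil,\qquad T=4t\lceil2\ln^2n\rceil.$$
Call $p$ *rich* for a sequence $i_1,\dots,i_T$ if the sequence has at least $4t$ distinct residues modulo $p$. Say that $h\in S_n$ *translates $p$ by $c$* if $hx^{(i)}=x^{(j)}$ always implies $j\equiv i+c\pmod p$.

LEMMA 6. *For sufficiently large $n$, the vector $x$ can be chosen with the following properties.*

*(i) For every $p$ and every $c\not\equiv0\pmod p$, we have $x(p,u)\ne x(p,u+c)$ for at least $p/3$ values of $u$.*

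*(ii) If $h\in S_n$ satisfies $hx^{(i_a)}=x^{(j_a)}$ for $a=1,\dots,T$, then $h$ translates all but $O(\ln^6n)$ of the primes that are rich for $i_1,\dots,i_T$.*

*Proof.* Choose the entries of $x$ in the blocks independently and uniformly. For fixed $p$ and $c$, any $p-1$ of the $p$ comparisons in (i) are independent fair bits. So (i) fails with probability at most $ne^{-\Omega(\sqrt n)}$.

Fix sequences $(i_a)$ and $(j_a)$ in $\mathbb Z_g$. For each rich $p$, fix a set $I_p$ of $4t$ indices $a$ for which the residues $i_a\bmod p$ are distinct. To a *pair* consisting of a coordinate $(p,u)$ in a rich block and an arbitrary coordinate $\omega$, attach the equations
$$x^{(i_a)}(p,u)=x^{(j_a)}(\omega),\qquad a\in I_p. \tag{4}$$
Each side is the entry of $x$ at some position, and the $4t$ left-hand positions are distinct. Call the pair *accidental* if at least $2t$ of its equations compare two different positions. Call $(p,u)$ *bad* if it is the first member of an accidental pair whose equations all hold.

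Let $r=\lceil2TL\rceil$, and suppose that at least $32t^2r$ coordinates are bad. A pair uses at most $8t$ positions, and a position is a left-hand position for at most $4t$ coordinates. So we can greedily list $r$ accidental pairs whose equations hold, such that no left-hand position of a pair is used by an earlier pair.

Consider a fixed list of accidental pairs with this disjointness property, and one pair in it. Let $W$ be the set of left-hand positions of its equations that compare different positions. Condition on all entries outside $W$; this determines whether the earlier equations hold. The equations of our pair tie each position of $W$ to a known entry or to another position of $W$. They therefore hold with probability at most $2^{-|W|/2}\le n^{-3}$.

There are at most $n^{2r}$ lists. So the probability of having $32t^2r$ bad coordinates is at most $n^{-r}$. Since $g^{2T}n^{-r}\to0$, some $x$ satisfies (i) and has fewer than $32t^2r$ bad coordinates for every choice of the two sequences. Fix such an $x$.

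Now let $h$ be as in (ii). All but $O(t^2r/\sqrt n)=O(\ln^6n)$ rich blocks have fewer than $p/4$ bad coordinates. Consider such a block, and a coordinate $(p,u)$ in it that is not bad. Equations (4) hold with $\omega=h(p,u)$, so this pair is not accidental. Hence $h(p,u)=(p,u-c)$, where $c\equiv j_a-i_a$ for more than half of the $a\in I_p$. This majority value does not depend on $u$.

If $hx^{(i)}=x^{(j)}$, it follows that $x(p,u+i)=x(p,u-c+j)$ for more than $3p/4$ values of $u$. By (i), $j\equiv i+c\pmod p$. ■

We keep this $x$. By (i), $x^{(i)}=x^{(j)}$ only when $i\equiv j\pmod g$.

LEMMA 7. *Let $J$ be a set of integers in an interval of length $W$, where $1\le W\le ge^{-\sqrt n}$. If $\{x^{(i)}:i\in J\}$ is an orbit, then*
$$\ln|J|=O(L\ln\ln n/\ln n).$$
*If also $W\le g^{1/(64t)}$, then $|J|\le64t$ for sufficiently large $n$.*

*Proof.* Let $H$ be a group with this orbit, and let $\mathbf i$ be uniform in $J$. Let $e_p$ be the entropy of $\mathbf i\bmod p$, in natural units. Call $p$ *spread* if $e_p>\ln(4t)+2$, and let $s$ be the number of spread primes. We first show that $s=O(\ln^7n)$.

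If $\mathbf i\bmod p$ avoids a given set of fewer than $4t$ residues with probability $\rho$, then $e_p\le\ln2+\ln(4t)+\rho\ln n$. For spread $p$ this forces $\rho\ge1/\ln n$. There are two consequences.

First, a batch of $\lceil2\ln^2n\rceil$ independent draws fails to leave such a set with probability at most $n^{-2}$. By a union bound over $4t$ batches and $k$ primes, there is a sequence $i_1,\dots,i_T$ in $J$ for which every spread prime is rich.

Second, two independent draws differ modulo at least $s/\ln n$ spread primes on average. Fix $i,i'\in J$ that attain at least this number, and choose $h\in H$ with $hx^{(i)}=x^{(i')}$.

Since $h$ permutes the orbit, Lemma 6(ii) applies to $h$ and $i_1,\dots,i_T$. So there is a set $\mathcal Q$ of at least $s/\ln n-O(\ln^6n)$ primes that $h$ translates by nonzero amounts.

Let $q$ be the order of $h$, and let $p\in\mathcal Q$. Then $p\mid q$, and $p^2\nmid q$ because $p^2>n$. Hence $h^{q/p}$ changes the index of $x^{(i)}$ modulo $p$, and sends $x^{(i)}$ to a different member of the orbit. It moves only coordinates that lie in cycles of $h$ of length divisible by $p$. No cycle length is divisible by two of our primes. Thus the permutations $h^{q/p}$, for $p\in\mathcal Q$, have disjoint supports.

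Two distinct elements of $J$ differ modulo a set of primes whose product is at least $g/W\ge e^{\sqrt n}$. There are at least $\sqrt n/\ln n$ such primes. By Lemma 6(i), the corresponding vectors differ in at least $n/(3\ln n)$ coordinates. Each of the disjoint supports is at least this large, so $|\mathcal Q|\le3\ln n$. This proves $s=O(\ln^7n)$.

The residues of $\mathbf i$ determine it. Therefore
$$\ln|J|\le\sum_pe_p\le k(\ln(4t)+2)+s\ln n,$$
which is the first assertion.

For the second we use the argument of the larger sieve [Gallagher, 1971]. If $p$ is not spread, two independent draws $\mathbf i,\mathbf i'$ agree modulo $p$ with probability at least $\exp(-e_p)\ge1/(30t)$. Hence
$$\frac{\ln g}{32t}\le\frac{\ln g-s\ln n}{30t}\le\mathbb E\sum_{p\,\mid\,\mathbf i-\mathbf i'}\ln p\le\ln W+\frac{\ln g}{|J|}.$$
When $\ln W\le(\ln g)/(64t)$, this gives $|J|\le64t$. ■

We must also handle orbits that lie mostly, but not entirely, in an arc. Let $z$ be the least positive integer with $2^z>(z+1)^{n^2}$. Then $z=O(n^2\ln n)$.

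LEMMA 8. *Let $P\subseteq\{x^{(i)}:0\le i\le V\}$. If an orbit $O$ satisfies $|O\setminus P|<|O|/(4z)$, then $O\subseteq\{x^{(i)}:|i|\le2zV\}$.*

*Proof.* A *relation* among Boolean vectors $y_a$ is an identity $\sum_a\xi_ay_ay_a^{\mathsf T}=0$ with coefficients $\xi_a\in\{0,\pm1\}$, not all zero. Any $z$ vectors have a relation, because two of the $2^z$ subset sums of the matrices $y_ay_a^{\mathsf T}$ coincide. So in a list of $2z$ vectors, fewer than $z$ take part in no relation.

Draw $y_1,\dots,y_{2z}$ independently and uniformly from $O$. By symmetry, $y_1$ takes part in a relation with probability greater than $\frac12$. Permutations of coordinates preserve relations, and $O$ is an orbit. So this probability is unchanged if we condition on $y_1=y$, for any $y\in O$. The other vectors all lie in $P$ with probability greater than $\frac12$. Thus every $y\in O$ satisfies an identity
$$yy^{\mathsf T}=\sum_a\xi_a\,x^{(i_a)}(x^{(i_a)})^{\mathsf T} \tag{5}$$
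with fewer than $2z$ terms, $\xi_a=\pm1$, and $0\le i_a\le V$.

The vectors in (5) all belong to $O$, so they have the same nonzero weight. Taking traces gives $\sum\xi_a=1$. The diagonal of (5) shows that $y$ is zero outside the blocks.

Let $C$ be the $p\times p$ matrix whose column $c$ is block $p$ of $x^{(c)}$. Its columns are the rotations of a nonconstant Boolean vector of prime length. By the irreducibility of the $p$th cyclotomic polynomial, no Fourier coefficient of this vector vanishes. So $C$ is invertible.

On block $p$, the right side of (5) is $C\,\mathrm{diag}(w_c)\,C^{\mathsf T}$, where $w_c=\sum_{a:\,i_a\equiv c}\xi_a$. This matrix has rank at most one, and $\sum_cw_c=1$. Hence one $w_c$ equals $1$ and the others vanish. Block $p$ of $y$ is then column $c$ of $C$, and $c\equiv\sum\xi_ai_a\pmod p$. This holds for every $p$, so $y=x^{(i)}$ with $i=\sum\xi_ai_a$. ■

*Proof of Theorem 2.* Take $W=ge^{-\sqrt n}$ for part 1, and $W=g^{1/(64t)}$ for part 2. Put $M=\lfloor\sqrt{W/(4z)}\rfloor$, and let $f$ be the concept with positive examples
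$$P=\{x^{(i)}:0<i<M^2,\ M\nmid i\}.$$
A polynomial-size circuit can check that each block is a rotation of the corresponding block of $x$ and that the other coordinates are zero. It can then recover $i$ by the Chinese remainder theorem and test the two conditions.

Let $O$ be an orbit that meets $N$. Either $|O|/|O\cap N|\le4z$, or Lemma 8 places the indices of $O$ in an interval of length $4zM^2\le W$. In the second case Lemma 7 bounds $|O|$, and so bounds the ratio. This gives both estimates of $\Lambda$.

Now draw $m\le M/4$ uniform positive examples. Each has index below $M$ with probability $1/M$. So with probability at least $\frac34$, all the indices exceed $M$.

In that event, let $j\in\{1,\dots,M-1\}$ be a residue modulo $M$ that does not occur among the indices. The concept $\sigma^jf$ accepts the whole sample, but it rejects every $x^{(i)}\in P$ with $i\equiv j\pmod M$. The closure therefore contains at most a fraction $m/(M-1)<\frac12$ of $P$. Hence $\mathrm{UNIF}(f)>M/4$.

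Finally, $\ln M=(\frac12-o(1))L$ in part 1, and $\ln M=\Omega(L/\ln n)$ in part 2. ■

Theorems 1 and 2 together determine the worst-case gap.

COROLLARY. *The maxima of $\mathrm{UNIF}(f)/\Lambda(f)$ and of $\mathrm{SYM}(f)/\Lambda(f)$, over all nonconstant concepts on $n$ variables, are both*
$$\exp\big((\tfrac12+o(1))\sqrt{n\ln n}\big).$$

It follows that the constant $\frac12$ in the covering lemma is optimal as well.

### 5.2. Arbitrary distributions

THEOREM 3. *For all sufficiently large $n$ there is a concept $f$ on $n$ variables, with a polynomial-size circuit, such that $\Lambda(f)\le2n^6$ and $\mathrm{FREE}(f)=\Omega(2^{n/2}/\sqrt n)$.*

*Proof.* Let $k$ be the largest even integer with $2k+2\le n$, and let $U$ be the set of $k$-bit vectors of weight $k/2$. Put $q=n^3$. Let $F$ and $F'$ be the first output bits of two independent random polynomials of degree less than $q$ over the field with $2^k$ elements. The values of each are $q$-wise independent fair bits. For $a,b\in U$ put
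$$v(a,b)=(a,\ b,\ c,\ 1-c,\ 0,\dots,0),\qquad c=F(a)\oplus F'(b).$$
Let $Z$ be the set of all these vectors, and let $f$ accept exactly those with $a\ne b$. This concept has a polynomial-size circuit.

*The orbit bound.* A fixed set of $q^2$ vectors lies in $Z$ with probability at most $2^{-q}$. Indeed, if this is possible at all, the vectors have distinct pairs $(a,b)$. They therefore involve at least $q$ values of $a$ or at least $q$ values of $b$. In the first case condition on $F'$, and in the second on $F$.

Fix an orbit $O$ with $|O|\ge q^2$. If $|O\setminus Z|<|O|/(2q^2)$, then at least half of the $q^2$-element subsets of $O$ lie in $Z$. By Markov's inequality, this has probability at most $2^{1-q}$.

Every subgroup of $S_n$ is generated by at most $\log_2n!$ elements. So there are $2^{O(n^2\ln^2n)}=o(2^q)$ orbits. We can therefore fix $F$ and $F'$ so that every orbit of size at least $q^2$ has at least a fraction $1/(2q^2)$ of its vectors outside $Z$. Smaller orbits that meet $N$ have ratio below $q^2$. Hence $\Lambda(f)\le2q^2=2n^6$.

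*The sample complexity.* Fix $b_0\in U$, and let $D^+$ be uniform on the vectors $v(a,b_0)$ with $a\ne b_0$. For $b\in U$, choose a permutation $\pi_b$ that fixes the first $k$ coordinates and carries $b_0$ to $b$ in the next $k$. Let it exchange the two following coordinates exactly when $F'(b)\ne F'(b_0)$. Then $\pi_bv(a,b_0)=v(a,b)$ for every $a\in U$.

Thus $\pi_b^{-1}f$ rejects $v(b,b_0)$ and accepts every other $v(a,b_0)$. The closure of a sample consequently contains no unseen vector from the support of $D^+$. So
$$\mathrm{FREE}(f)\ge(|U|-1)/2=\Omega(2^{n/2}/\sqrt n).\qquad■$$

## 6. Concluding remarks

Inequality (1) and Theorem 1 give, for every nonconstant concept,
$$\frac{\Lambda(f)-1}{2}\le\mathrm{SYM}(f)\le\Lambda(f)\exp\big((\tfrac12+o(1))\sqrt{n\ln n}\big).$$
Thus, when the class and the distribution share their symmetry, every exponential lower bound can be proved, with the same exponential rate, by counting the negative examples in a single orbit. By Theorem 2, orbit counting does not characterize polynomial sample complexity even in this setting. By Theorem 3, it can miss exponential lower bounds when the distribution is arbitrary.

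Theorem 1 bounds only the number of examples, and it does not provide an efficient way to compute the closure. The group-theoretic results behind it use the classification of finite simple groups and the structure theory of approximate groups. We give no explicit rate for its $o(1)$ term.

Two quantitative questions remain open. Our example that attains the constant $\frac12$ has $\Lambda(f)=e^{o(L)}$. When $\Lambda(f)$ is required to be polynomial, our upper and lower bounds on the largest value of $\ln\mathrm{UNIF}(f)$ differ by a factor of order $\ln n$. We also do not know whether the exponent $n/2$ in Theorem 3 can be raised to $n-o(n)$.
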